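# A Short Proof of the Sample-Compression Loss Bounds for Imbalanced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Hussain et al. (2007) bounded the error of any sample-compression learning algorithm separately on the positive and on the negative class. Their proof takes several pages of nested union bounds and partitions. We prove the same theorem, with the same constants, by one application of Markov's inequality. A gambler guesses a compressed classifier at random and bets, at fair odds, that it is correct on some positive examples that he has not seen. The complexity term of the bound is the probability that his guess matches the learner's output. We then derive the two bounds of Hussain et al. on the asymmetric loss, and compare our argument with the earlier ones.

**Keywords:** sample compression, imbalanced data, loss bounds, betting scores

## 1. Introduction

A classifier that can be rebuilt from a few training examples can be tested on the others. This observation of Littlestone and Warmuth (1986), developed by Floyd and Warmuth (1995), gives computable guarantees for sparse classifiers such as the *set covering machine (SCM)*. When one class is rare, or when its errors are more costly, a guarantee is needed for each class.

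Marchand and Shawe-Taylor (2002) proposed an SCM bound that uses the class counts. Hussain et al. (2007) refuted it and replaced it with class-conditional bounds valid for every sample-compression algorithm. They noted that their proof is considerably harder than the proofs of bounds that ignore the classes, such as that of Marchand and Sokolova (2005). We review the available arguments in Section 3. In Section 4, we prove their main result (their Theorem 2) and its consequences (their Theorems 4 and 5), keeping their numbering. Section 5 compares the proofs.

The general tools that we use are known. Conditioning on the labels appears in Hussain et al. (2007) and is standard in Neyman–Pearson classification (Rigollet and Tong, 2011). A nonnegative payoff of mean at most one is a *betting score*, or *e-value* (Shafer, 2021). Applying Markov's inequality to an average over a prior is the basic step of PAC-Bayes theory. Laviolette and Marchand (2007) used that step with a prior on compression sets and messages, and theirs is the closest work in technique.

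Our contribution is a particular bet from which the theorem can be read off. It needs no union bound, no partition by error pattern, and no estimate of a binomial tail. We first fix the notation.

## 2. Preliminary Definitions

The training set $S=((\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m))$ consists of independent draws from a fixed distribution on $X\times\{0,1\}$. The positive and negative classes have probabilities $p_{\mathcal P},p_{\mathcal N}>0$. The class-conditional errors of a classifier $f$ are

$$\mathrm{er}_{\mathcal P}(f)=P\{f(\mathbf x)\ne y\mid y=1\},\qquad \mathrm{er}_{\mathcal N}(f)=P\{f(\mathbf x)\ne y\mid y=0\}.$$

Given costs $l_{\mathcal P},l_{\mathcal N}\ge0$, its expected loss is

$$L(f)=l_{\mathcal P}\,p_{\mathcal P}\,\mathrm{er}_{\mathcal P}(f)+l_{\mathcal N}\,p_{\mathcal N}\,\mathrm{er}_{\mathcal N}(f).$$

We call a position $i\in\{1,\dots,m\}$ positive or negative according to $y_i$. For a set $\mathbf i$ of positions, $S_{\mathbf i}$ denotes the corresponding subsequence of $S$.

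A *reconstruction function* $\Phi$ maps a *compression set* $\Lambda$ and a *message* $\sigma\in\mathcal M_\Lambda$ to a classifier. A *prior* assigns weights $P_\Lambda(\sigma)\ge 0$ with $\sum_{\sigma\in\mathcal M_\Lambda}P_\Lambda(\sigma)\le1$. Both are fixed before $S$ is drawn, but $\mathcal M_\Lambda$ and $P_\Lambda$ may depend on the examples in $\Lambda$. A learning algorithm $A$ inspects all of $S$, selects positions $\mathbf i(S)$ and a message $\sigma(S)$, and returns

$$A(S)=\Phi(\Lambda(S),\sigma(S)),\qquad\text{where }\Lambda(S)=S_{\mathbf i(S)}.$$

As usual, all maps are assumed measurable.

Let $m_p$ be the number of positive examples in $S$, let $d_p$ be the number in $\Lambda(S)$, and let $k_p$ be the number in $S$ that $A(S)$ misclassifies. Define $m_n,d_n,k_n$ likewise for the negative examples. The function $\zeta(a)=\frac{6}{\pi^2}(a+1)^{-2}$ is a probability distribution on $\{0,1,2,\dots\}$. Put

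$$t_p=m_p-d_p-k_p,\qquad B_{\mathcal P}=\binom{m_p}{d_p}\binom{m_n}{d_n}\binom{m_p-d_p}{k_p},$$

$$g_{\mathcal P}=\zeta(d_p)\,\zeta(d_n)\,\zeta(k_p)\,P_{\Lambda(S)}(\sigma(S)).$$

The bound of Hussain et al. is

$$\varepsilon_{\mathcal P}(\delta)=1-\exp\left(-\frac1{t_p}\left[\ln B_{\mathcal P}+\ln\frac1{g_{\mathcal P}\delta}\right]\right)=1-\left(\frac{g_{\mathcal P}\,\delta}{B_{\mathcal P}}\right)^{1/t_p}.\tag{1}$$

When $t_p\le0$ or $g_{\mathcal P}=0$, the formula degenerates and is read as the trivial bound $1$. Exchanging the two classes defines $t_n$, $B_{\mathcal N}$, $g_{\mathcal N}$ and $\varepsilon_{\mathcal N}(\delta)$.

## 3. Earlier Proofs

The original proof, the only published one that we know, decomposes the event that the bound fails. It partitions this event by $(m_p,d_p,d_n,k_p)$ and takes a union bound over compression sets. It then splits by label pattern and passes to a supremum over patterns. After conditioning on the compression set, it takes a union bound over messages and partitions again by the set of errors. Finally, it sums all the pieces against the binomial law of $m_p$.

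A shorter route can be assembled from published results. One conditions on the labels and on the negative examples, and moves the negative part of the compression set into the message. One then applies an ordinary compression bound to the positive examples, either that of Marchand and Sokolova (2005) or that of Laviolette, Marchand and Shah (2005). This leaves the work inside the cited theorem. Written out, the route still takes a union bound over compression sets and messages, as does the recent treatment of Bazinet et al. (2025). It must also either enumerate the error sets, or invert a binomial tail and then relax it to Equation 1.

All of these arguments assign a failure probability to every candidate classifier and add up the results. In the proof below, we compute the weight of only one candidate, the learner's own.

## 4. Sample-Compression Loss Bounds from a Single Bet

**Definition 1** *Given $S$, a gambler makes a random* guess *$(\mathbf i,\mathbf j,\sigma)$ as follows.*

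1. *He draws three independent integers $D_p,D_n,K$ from $\zeta$.*
2. *He chooses $D_p$ positive positions and $D_n$ negative positions uniformly. Together they form $\mathbf i$.*
3. *Among the positive positions outside $\mathbf i$, he discards $K$ chosen uniformly. Those that remain form $\mathbf j$.*
4. *He draws $\sigma$ from $P_{S_{\mathbf i}}$.*

*With $f=\Phi(S_{\mathbf i},\sigma)$, his* payoff *is*

$$T=\begin{cases}(1-\mathrm{er}_{\mathcal P}(f))^{-|\mathbf j|}&\text{if $f$ is correct on every example of $S_{\mathbf j}$,}\\ 0&\text{otherwise.}\end{cases}$$

*If there are too few positions for a step, or if the last draw falls in the missing mass of $P_{S_{\mathbf i}}$, he gives up and $T=0$.*

We use the usual conventions $0^0=1$, $1/0=\infty$ and $0\cdot\infty=0$. We write $\mathbb E[T\mid S]$ for the average of $T$ over the guess when $S$ is fixed.

**Theorem 2** (Hussain et al., 2007) *For every reconstruction function, prior and learning algorithm as in Section 2, and every $\delta\in(0,1]$,*

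$$P\{\mathrm{er}_{\mathcal P}(A(S))\le\varepsilon_{\mathcal P}(\delta)\}\ge1-\delta\qquad\text{and}\qquad P\{\mathrm{er}_{\mathcal N}(A(S))\le\varepsilon_{\mathcal N}(\delta)\}\ge1-\delta.$$

**Proof** The gambler chooses the disjoint sets $\mathbf i$ and $\mathbf j$ from the labels alone, and $\sigma$ from $S_{\mathbf i}$ alone. So, given the labels, the guess and $S_{\mathbf i}$, the classifier $f$ is fixed and $S_{\mathbf j}$ consists of independent draws from the positive class. He therefore wins with conditional probability $(1-\mathrm{er}_{\mathcal P}(f))^{|\mathbf j|}$, which gives $\mathbb E\,T\le1$. By Markov's inequality, $\mathbb E[T\mid S]\le1/\delta$ with probability at least $1-\delta$.

Fix such an $S$. We may assume that $t_p>0$ and $g_{\mathcal P}>0$. The classifier $A(S)$ is correct on at least $t_p$ positive positions outside $\mathbf i(S)$. Let $\mathbf j^*$ consist of $t_p$ of them. The gambler guesses $(\mathbf i(S),\mathbf j^*,\sigma(S))$ with probability

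$$\frac{\zeta(d_p)}{\binom{m_p}{d_p}}\cdot\frac{\zeta(d_n)}{\binom{m_n}{d_n}}\cdot\frac{\zeta(k_p)}{\binom{m_p-d_p}{k_p}}\cdot P_{\Lambda(S)}(\sigma(S))=\frac{g_{\mathcal P}}{B_{\mathcal P}},$$

and this guess wins. Hence

$$\frac{g_{\mathcal P}}{B_{\mathcal P}}\,\bigl(1-\mathrm{er}_{\mathcal P}(A(S))\bigr)^{-t_p}\le\mathbb E[T\mid S]\le\frac1\delta,$$

which rearranges to $\mathrm{er}_{\mathcal P}(A(S))\le\varepsilon_{\mathcal P}(\delta)$. Exchanging the classes gives the second claim. ∎

**Remark 3** *Hussain et al. define $k_p$ as the number of all positive training errors, while their proof counts only the errors outside the compression set. The two numbers can differ when $A(S)$ errs on $\Lambda(S)$. The proof above covers both readings, since $\mathbf j^*$ exists whenever $k_p$ is at least the number of positive errors outside the compression set.*

To pass to the expected loss, we need upper bounds on the class probabilities. Like Hussain et al., we use the binomial tail inversion of Langford (2005):

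$$\mathrm{Bin}(m,k,p)=\sum_{i=0}^k\binom mi p^i(1-p)^{m-i},\qquad\overline{\mathrm{Bin}}(m,k,\delta)=\sup\{p:\mathrm{Bin}(m,k,p)\ge\delta\}.$$

Write

$$\bar p_{\mathcal P}=\overline{\mathrm{Bin}}(m,m_p,\delta/4),\qquad \bar p_{\mathcal N}=\overline{\mathrm{Bin}}(m,m_n,\delta/4),$$

$$u=l_{\mathcal P}\,\varepsilon_{\mathcal P}(\delta/4),\qquad v=l_{\mathcal N}\,\varepsilon_{\mathcal N}(\delta/4).$$

Let $k$ be the largest element of $\{-1,0,\dots,m\}$ with $\mathrm{Bin}(m,k,p_{\mathcal P})<\delta/4$. If $p_{\mathcal P}>\bar p_{\mathcal P}$, then $\mathrm{Bin}(m,m_p,p_{\mathcal P})<\delta/4$, so $m_p\le k$. This has probability $\mathrm{Bin}(m,k,p_{\mathcal P})<\delta/4$. The same reasoning applies to $p_{\mathcal N}$. Adding the two failure probabilities from Theorem 2, we find that with probability at least $1-\delta$,

$$p_{\mathcal P}\le\bar p_{\mathcal P},\qquad p_{\mathcal N}\le\bar p_{\mathcal N},\qquad L(A(S))\le p_{\mathcal P}u+p_{\mathcal N}v.\tag{2}$$

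This proves the first loss bound.

**Theorem 4** (Hussain et al., 2007) *In the setting of Theorem 2, with probability at least $1-\delta$,*

$$L(A(S))\le\bar p_{\mathcal P}\,u+\bar p_{\mathcal N}\,v.$$

The class probabilities sum to one, and so do the class frequencies. Therefore

$$p_{\mathcal P}u+p_{\mathcal N}v-\frac{m_pu+m_nv}{m}=\Bigl(p_{\mathcal P}-\frac{m_p}m\Bigr)(u-v)=\Bigl(p_{\mathcal N}-\frac{m_n}m\Bigr)(v-u).$$

Applying Equation 2 to the form whose last factor is nonnegative proves the sharper bound.

**Theorem 5** (Hussain et al., 2007) *In the setting of Theorem 2, with probability at least $1-\delta$,*

$$L(A(S))\le\frac{m_p}m\,u+\frac{m_n}m\,v+\begin{cases}\bigl(\bar p_{\mathcal P}-\frac{m_p}m\bigr)(u-v)&\text{if }u\ge v,\\[3pt]\bigl(\bar p_{\mathcal N}-\frac{m_n}m\bigr)(v-u)&\text{if }u\le v.\end{cases}$$

## 5. Discussion and Comparisons with Other Proofs

Our bounds are numerically identical to those of Hussain et al., so we compare the arguments only.

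### 5.1 Setup

We consider three proofs of Theorem 2, each with its cited learning-theoretic results written out: the **original** proof, the **reduction** of Section 3, and the **bet** of Section 4. All three use the conditional independence of the examples outside a fixed compression set. The table lists what else they need.

| Step | Original | Reduction | Bet |
|---|---|---|---|
| Binomial law of $m_p$, supremum over label patterns | yes | no | no |
| Recoding negative positions as a message | no | yes | no |
| A failure threshold for each candidate | yes | yes | no |
| Union bound over compression sets and messages | yes | yes | no |
| Sum over error sets, or tail inversion and relaxation | yes | yes | no |
| Markov's inequality | no | no | once |

### 5.2 Discussion of Results

The average $\mathbb E[T\mid S]$ does the job of the union bound, but it never has to be expanded. Its mean is at most one because every guess gives a fair bet, and a single term bounds it from below. Message sets that depend on the data need no separate treatment, because the gambler draws the message last.

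The bet also explains the incorrect bound of Marchand and Shawe-Taylor (2002). There, the SCM is determined by $c_p$ positive centers, $b$ further positive examples serving as borders, and $c_n$ negative centers, and it is correct on all of these. Thus $d_p=c_p+b$, $d_n=c_n$ and $t_p,t_n\ge0$. For $t=t_p+t_n>0$, the claimed bound on the overall error was $1-(g\delta/B)^{1/t}$, where

$$g=\zeta(c_p)\zeta(b)\zeta(c_n)\zeta(k_p)\zeta(k_n),\qquad B=\binom{m_p}{c_p}\binom{m_p-c_p}{b}\binom{m_n}{c_n}\binom{m_p-d_p}{k_p}\binom{m_n-d_n}{k_n}.$$

Let the gambler draw these five sizes from $\zeta$, and then choose the centers, the borders and the discarded positions of each class uniformly. Let him bet at fair odds on the remaining examples of *both* classes. His mean payoff is again at most one. He hits the learner's classifier and its two error sets with probability $g/B$. By Markov's inequality, with probability at least $1-\delta$,

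$$\bigl(1-\mathrm{er}_{\mathcal P}(A(S))\bigr)^{t_p}\bigl(1-\mathrm{er}_{\mathcal N}(A(S))\bigr)^{t_n}\ge\frac{g\delta}{B}.$$

When $t>0$, the weighted arithmetic–geometric mean inequality then gives

$$\frac{t_p}{t}\,\mathrm{er}_{\mathcal P}(A(S))+\frac{t_n}{t}\,\mathrm{er}_{\mathcal N}(A(S))\le1-\left(\frac{g\delta}B\right)^{1/t}.$$

So the 2002 expression is a valid bound once the class weights $p_{\mathcal P},p_{\mathcal N}$ are replaced by $t_p/t,\ t_n/t$. The counterexample of Hussain et al. is the case $t_p=0$, in which the positive class receives no weight.

## 6. Conclusion

We have proved the class-conditional bounds of Hussain et al. (2007) from one fair bet and Markov's inequality, and recovered both of their loss bounds with unchanged constants. The proof gives each part of the formula a meaning: $g_{\mathcal P}/B_{\mathcal P}$ is the probability of a correct guess, and $t_p$ is the number of examples on which the bet is placed. Separating the classes adds no difficulty, since the gambler may see all the labels and the bet remains fair.
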